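\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\ind}[1]{\bm 1_{\{#1\}}}

\title{Time series quantile regression forests\\ without stationarity or mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time series Quantile Regression Forest (tsQRF), an average of subsampled honest trees with a fixed minimum leaf size. The consistency theorem of Shiraishi, Nakamura and Shibuki for this estimator concerns stationary, exponentially mixing autoregressions with a bounded regression function and light-tailed errors. We prove an almost sure uniform error bound, for every lag order, that requires no stationarity, mixing, moments or Markov property. The assumptions are bounds on the one-step conditional densities and a local tightness condition, and the rate is governed by the number of visits of the series to a fixed cube. The theorem covers ergodic series with arbitrarily slow mixing as well as null recurrent series. With $T$ observations and subsamples of size $T^\beta$, the estimator is consistent for every $\beta\in(0,1)$ in the ergodic case, and for a Gaussian random walk it is consistent exactly when $\beta>1/2$. We also show that, for lag order one, our logarithmic requirements on the number of trees and on the subsampling ratio have the right order.
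\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) describes a conditional distribution through its quantiles. For a time series, the quantiles of the next value given the last $p$ values provide prediction intervals and risk measures such as Value-at-Risk. Their nonparametric estimation is classically studied for stationary mixing series, as in Cai (2002). Many series of interest, such as price levels, are not stationary. Kernel and nearest neighbour methods have therefore been extended to null recurrent Markov chains (Karlsen and Tj{\o}stheim, 2001; Sancetta, 2009), with uniform rates in Wang and Chan (2014) and Gao et al.\ (2015). In this theory, the number of returns to a bounded set takes the place of the sample size.

Random forests (Breiman, 2001) replace a kernel by neighbourhoods learned from the data. Meinshausen (2006) used them to estimate conditional quantiles. Wager and Athey (2018) analysed subsampled honest forests with leaves of bounded size, and Athey et al.\ (2019) extended these to the Generalized Random Forests (GRF). For independent data, recent results on uniform convergence include Bladt and Lemvig (2026), Qiu et al.\ (2026) and Bettinger and Portier (2026).

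For dependent data, Goehry (2020) treated stationary $\beta$-mixing sequences, and Davis and Nielsen (2020) treated nonlinear autoregressions with a bounded regression function and growing leaves. Chen et al.\ (2024) studied quantile forests without resampling under weak dependence. Zhang et al.\ (2025) obtained uniform consistency for the conditional mean, assuming stationarity, exponential $\alpha$-mixing, a bounded regression function and leaves much larger than $(\log T)^3$.

The closest work is Shiraishi et al.\ (2024), whose statements we quote from the arXiv version. They applied the GRF to the model $Y_t=g(Y_{t-1},\dots,Y_{t-p})+\varepsilon_t$ and called the estimator tsQRF. Their Theorem 1 states uniform consistency in probability on compact sets, at one quantile level and without a rate. It assumes that $g$ is bounded and Lipschitz, that the errors are i.i.d.\ with exponential moments, and that the subsample size is $s=T^\beta$ with $\beta$ close to one. The series is then exponentially mixing, and even a stable linear autoregression is excluded. They list unbounded $g$ and ARCH-type models as open problems.

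In this study, we remove stationarity and mixing altogether. Let $n_T$ be the number of lag vectors that fall in $[-1,1]^p$, and let $B$ be the number of trees. When the quantile function is Lipschitz, our main theorem bounds the error, uniformly in the test point and the quantile level, by a constant times
\[
\Bigl(\frac{T\log T}{s\,n_T}\Bigr)^{\gamma}+\sqrt{\frac{\kappa_T\,s\log T}{T}}+\sqrt{\frac{\log T}{B}} .
\]
Here $\gamma>0$ and $\kappa_T\le\log T$, and $\gamma=\kappa_T=1$ when $p=1$. The theorem covers unbounded regression functions, ARCH-type models, errors without moments and unit roots. We do not know of an earlier uniform consistency theorem for this estimator on null recurrent series.

Two difficulties arise. First, honesty does not give independence in a time series, because a held-out response reappears in later covariates. We therefore condition on the whole series and use only the randomness of the subsample. We show that the weight given to one additional held-out point is a step function of its position, with few rectangular steps. This reduces the forest error to full-sample sums over rectangles, which are martingales. Second, a null recurrent series has no stationary probability law, and almost all of its observations are far from the test point. We control the leaves through pathwise bounds on occupation counts.

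Several ingredients come from earlier work. Uniform concentration over rectangles is the method of Wager and Walther (2015), adapted to autoregressions by Davis and Nielsen (2020). The view of a resampled small-leaf estimator as a full-sample average appears in Biau and Devroye (2010) and, conditionally on the data, in Bettinger and Portier (2026). Our one-point insertion identity is a finite-population form of the Mecke formula. The shrinking of leaves under regular random splits follows the scheme of Meinshausen (2006) and Wager and Athey (2018).

Section 2 defines the estimator and states the error bound, together with limits on the choice of $s$ and $B$. Section 3 verifies the assumptions for several classes of time series. Section 4 gives a summary and open questions. All proofs are in the appendix.

\section{Theoretical Results}

Fix an integer $p\ge1$ and a filtration $\{\F_t\}_{t\ge0}$. Let $\{Y_t\}_{t\ge1}$ be a real adapted process, let $Y_{1-p},\dots,Y_0$ be $\F_0$-measurable, and put
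\[
X_t=(Y_{t-1},\dots,Y_{t-p}),\qquad \mathcal D_T=\{(X_1,Y_1),\dots,(X_T,Y_T)\}.
\]
We suppose that, given $\F_{t-1}$, the variable $Y_t$ has a density $f_t$ and distribution function $F_t$. Both may depend on $t$ and on the entire past. We write $\|\cdot\|$ for the maximum norm and $K_b=[-b,b]^p$, and we set
\[
N(R)=\#\{1\le t\le T:X_t\in R\},\qquad n_T=N(K_1),\qquad m_t(b)=\operatorname*{ess\,sup}_{|y|\le b}f_t(y).
\]
Fix a compact set $\X\subset\R^p$ of test points and a set $\Theta\subset(0,1)$ of quantile levels.

\begin{assumption}
All constants below are nonrandom and do not depend on $t$.
\begin{itemize}
\item[(A-1)] (Conditional density) There is a constant $\bar f\ge1$ with $f_t\le\bar f$. For all $b\ge1$ and $\eta>0$ there are $c_b>0$ and $M=M(b,\eta)$ such that, on $\{X_t\in K_b\}$,
\[
f_t(y)\ge c_b\quad(|y|\le b),\qquad \Pb(|Y_t|>M\mid\F_{t-1})\le\eta .
\]
\item[(A-2)] (Conditional quantile) There is a function $q_0:\Theta\times\R^p\to\R$, bounded on $\Theta\times\X$, such that almost surely $F_t(q_0(\tau,X_t))=\tau$ for all $t$ and $\tau\in\Theta$. Moreover, as $\delta\downarrow0$,
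\[
w(\delta):=\sup\{|q_0(\tau,x')-q_0(\tau,x)|:\tau\in\Theta,\ x\in\X,\ \|x'-x\|\le\delta\}\to0 .
\]
\item[(A-3)] (Local tightness) For all $b\ge1$ and $\eta>0$ there is $M$ such that, almost surely, for all large $T$,
\[
\sum_{t=1}^Tm_t(b)\ind{X_t\notin K_M}\le\eta\,n_T .
\]
\end{itemize}
\end{assumption}

\begin{remark}
(A-3) says that few of the entries into a bounded interval are made from very distant states. It places no restriction on the time spent far away, so $n_T/T\to0$ is allowed. Under (A-1), it holds for every stationary ergodic series (Proposition \ref{prop1}).
\end{remark}

\begin{remark}
In one respect (A-1) asks for more than Shiraishi et al.\ (2024) state: their error density need not be bounded, or locally bounded away from zero. Their diameter bound, however, uses a two-sided density comparison taken from Davis and Nielsen (2020). A comparison of that type suffices here too. Suppose that $f_t/h$ lies between two positive constants for an almost everywhere positive density $h$ with distribution function $F_h$. Then $\Phi^{-1}(F_h(Y_t))$, with $\Phi$ the standard normal distribution function, satisfies (A-1) and the condition of Proposition \ref{prop1}(i). Our class of estimators and (A-2) are preserved by this increasing change of scale, so consistency carries over.
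\end{remark}

\subsection{Double-sample trees and the GRF score}

\begin{definition}
(Double-sample) For $s\le T$, let $\mathcal A_s$ be the set of pairs $A=(I,J)$ of disjoint subsets of $\{1,\dots,T\}$ with $|I|=\lfloor s/2\rfloor$ and $|J|=\lceil s/2\rceil$. We call the points $X_t$, $t\in I$, held out. For an index set $H$, we write $H(R)=\#\{t\in H:X_t\in R\}$.
\end{definition}

Fix a minimum leaf size $k\ge1$ and take $s\ge2k$. Thresholds are chosen from a set $\mathcal Z$ of at most $T^3$ numbers determined by $\mathcal D_T$, such as the observed values and their midpoints. The randomization $\xi=(\xi_v)$ consists of i.i.d.\ seeds, one for each position $v$ in the infinite binary tree.

\begin{definition}\label{def2}
(Splitting rule) The root is $\R^p$. For a node $P$ at position $v$, a measurable function of $(\mathcal D_T,J,P,\xi_v)$ gives a direction $j\in\{1,\dots,p\}$ and an ordered list of thresholds in $\mathcal Z$. A threshold $\zeta$ defines the children $C_1=\{z\in P:z_j\le\zeta\}$ and $C_2=P\setminus C_1$. It is called feasible if $I(C_1)\ge k$ and $I(C_2)\ge k$. The node is split at the first feasible threshold of the list, and it is a leaf if there is none. The leaf containing $x$ is denoted by $L(x)$.
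\end{definition}

Fix $\omega\in(0,1/2)$, and call a threshold \emph{regular} if $J(C_1)$ and $J(C_2)$ are both at least $\omega J(P)$.

\begin{assumption}
There are constants $k_0\ge1$ and $\pi>0$ with the following properties.
\begin{itemize}
\item[(A-4)] ($\omega$-Regular) If $J(P)\ge k_0$, the list is nonempty and its first threshold is regular.
\item[(A-5)] (Random split) For fixed $(\mathcal D_T,J,P)$, every direction has probability at least $\pi$.
\end{itemize}
\end{assumption}

\begin{remark}
In Shiraishi et al.\ (2024), splits maximize the GRF criterion on the $J$-sample, while leaf sizes are counted on the $I$-sample. Definition \ref{def2} makes explicit how the two requirements are combined: one lists the regular thresholds in decreasing order of the criterion. If only the best threshold is listed, $I$ merely decides when to stop. If all observed values are appended to the list, then in the absence of ties every leaf has between $k$ and $2k-1$ held-out points. Any other criterion is allowed, and it may use the whole series, responses included. What we require is that the index set $I$ enters only through the feasibility check.
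\end{remark}

The cost of this check is measured by
\[
\kappa_T=\begin{cases}
1&\text{if $p=1$, or if every list has at most one entry},\\
\log\log T&\text{otherwise, if every listed threshold is regular},\\
\log T&\text{in all other cases.}
\end{cases}
\]
We write $\Pb^*$ and $\E^*$ for probability and expectation given $\mathcal D_T$, with $A$ uniform on $\mathcal A_s$ and independent of $\xi$.

\begin{definition}
(GRF score) The tree weights are
\[
\alpha_{A,\xi,t}(x)=\frac{\ind{t\in I,\ X_t\in L(x)}}{I(L(x))}.
\]
For $B\in\mathbb N$, let $\alpha_t^B(x)$ be their average over $B$ independent draws of $(A,\xi)$, and let $\alpha_t^\infty(x)=\E^*[\alpha_{A,\xi,t}(x)]$. The GRF score at level $\tau$ is $\tau-\hat F_T^B(y|x)$, where
\[
\hat F_T^B(y|x)=\sum_{t=1}^T\alpha_t^B(x)\ind{Y_t\le y}.
\]
\end{definition}

\subsection{Time series quantile regression estimator}

\begin{definition}
For $B\in\mathbb N\cup\{\infty\}$, the tsQRF estimator and its uniform error are
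\[
\hat q_T^B(\tau,x)=\inf\{y:\tau-\hat F_T^B(y|x)\le0\},\qquad
\mathcal E_T=\sup_{\tau\in\Theta}\,\sup_{x\in\X}|\hat q_T^B(\tau,x)-q_0(\tau,x)| .
\]
\end{definition}

In our main result, $s$ and $B$ may be any functions of $\mathcal D_T$.

\begin{theorem}\label{thm1}
Under (A-1)--(A-5), there are constants $c,C>0$ and $\gamma\in(0,1]$, with $\gamma=1$ if $p=1$, such that the following holds. Put
\[
r_T=\Bigl(\frac{T\log T}{s\,n_T}\Bigr)^{\gamma}+\sqrt{\frac{\kappa_T\,s\log T}{T}}+\sqrt{\frac{\log T}{B}} .
\]
Almost surely, for all large $T$ with $r_T\le c$,
\[
\mathcal E_T\le w(Cr_T)+Cr_T .
\]
In particular, if $r_T\to0$ almost surely (in probability), then $\mathcal E_T\to0$ almost surely (in probability).
\end{theorem}

The same proof applies, with $B=|\mathcal A_s|$, to the forest that has one independently randomized tree for each $A\in\mathcal A_s$. Since $n_T$ is observed, $s$ can be chosen without knowing whether the series is stationary.

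\begin{corollary}\label{cor1}
Suppose that (A-1)--(A-5) hold.
\begin{itemize}
\item[(i)] If $n_T/(\log T)^4\to\infty$ almost surely, $s=\lfloor T/\sqrt{n_T}\rfloor$ and $B\ge(\log T)^2$, then $\mathcal E_T\to0$ almost surely.
\item[(ii)] Let $p=1$, $w(\delta)=O(\delta)$ and $n_T/(\log T)^2\to\infty$ almost surely. If $s=\lfloor T(\log T)^{1/3}n_T^{-2/3}\rfloor$ and $B\ge T/s$, then almost surely
\[
\mathcal E_T=O\bigl((\log T)^{2/3}\,n_T^{-1/3}\bigr).
\]
\end{itemize}
\end{corollary}

When $n_T$ is of order $T$, the rate in (ii) is within a factor $(\log T)^{1/3}$ of the optimal uniform rate for Lipschitz regression with independent data (Stone, 1982). The next theorem shows that each of the three terms of $r_T$ reflects a real restriction.

\begin{theorem}\label{thm2}
Let $s\to\infty$ and $B\in\mathbb N\cup\{\infty\}$ be nonrandom.
\begin{itemize}
\item[(i)] Let $p=1$, $\X=[0,1]$ and $\Theta=\{\tau\}$, and let $Y_0,Y_1,\dots$ be i.i.d.\ standard normal. Suppose that the leaves, however they are constructed, are intervals with between $1$ and $2k-1$ held-out points. There is $c=c(k,\tau)>0$ such that
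\[
\min\{T/s,\,B\}\le c\log s\quad\text{implies}\quad\Pb(\mathcal E_T\ge1)\to1 .
\]
\item[(ii)] Let $Y_t=Y_{t-1}+\varepsilon_t$ with $\varepsilon_t$ standard normal and independent of $\F_{t-1}$. Let $p\ge1$, $0\in\X$ and $\{1/4,3/4\}\subset\Theta$, and suppose that (A-4) holds. If $s=O(\sqrt T)$ and $B/\log T\to\infty$, then $\liminf_T\Pb(\mathcal E_T\ge\epsilon)\ge1/2$ for some $\epsilon>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $p=1$ and let $s$ grow at least as a power of $T$. Theorem \ref{thm1} requires $\min\{T/s,B\}/\log T\to\infty$, and by Theorem \ref{thm2}(i) the order $\log T$ cannot be lowered. In particular, the condition $B\to\infty$ in Theorem 2 of Shiraishi et al.\ (2024) has to be strengthened.
\end{remark}

\section{Examples}

\subsection{Sufficient conditions for local tightness}

\begin{proposition}\label{prop1}
Under (A-1), each of the following conditions implies (A-3).
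\begin{itemize}
\item[(i)] For every $\eta>0$ there is $M$ such that $\limsup_TT^{-1}\#\{t\le T:|Y_t|>M\}\le\eta$ almost surely. In this case $\liminf_Tn_T/T>0$ almost surely.
\item[(ii)] $f_t=f(\cdot|X_t)$, the Markov chain $\{X_t\}$ is Harris recurrent with $\sigma$-finite invariant measure $\mu$, and $\int\operatorname{ess\,sup}_{|y|\le b}f(y|x)\,\mu(dx)<\infty$ for every $b$.
\end{itemize}
\end{proposition}

By the ergodic theorem, (i) holds for every stationary ergodic series and every positive Harris recurrent chain, whatever the rate of mixing. Condition (ii) also admits null recurrent chains.

\subsection{Data generating processes}

Let $\varepsilon_t$ be i.i.d., independent of $\F_{t-1}$, with a bounded, continuous and positive density $f_\varepsilon$ and distribution function $F_\varepsilon$. Consider
\begin{equation}\label{model}
Y_t=g(X_t)+\sigma(X_t)\varepsilon_t ,
\end{equation}
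where $g$ and $\sigma$ are measurable, locally bounded and continuous at each point of $\X$, and $\inf\sigma>0$. Then (A-1) holds, and (A-2) holds for every compact $\Theta\subset(0,1)$ with $q_0(\tau,x)=g(x)+\sigma(x)F_\varepsilon^{-1}(\tau)$.

\begin{itemize}
\item[(a)] \emph{Ergodic AR and ARCH-type models.} Proposition \ref{prop1}(i) applies to every stationary ergodic or positive Harris recurrent solution of \eqref{model}. This includes the three simulation models of Shiraishi et al.\ (2024) that lie outside their theorem, which are geometrically ergodic (An and Huang, 1996). For their threshold model, $\X$ must avoid the discontinuity.

\item[(b)] \emph{Errors without moments.} If $g$ and $\sigma$ are bounded, then $|Y_t|\le C(1+|\varepsilon_t|)$. Proposition \ref{prop1}(i) applies by the law of large numbers, however heavy the tails are.

\item[(c)] \emph{Non-Markov volatility.} Let $g$ be bounded, and replace $\sigma(X_t)$ by any $\F_{t-1}$-measurable variable with values in a fixed compact subset of $(0,\infty)$. Breaks and long memory are allowed. Assumption 1 holds as in (b), with $\Theta=\{F_\varepsilon(0)\}$ and $q_0=g$.

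\item[(d)] \emph{Unit root.} Let $Y_t=Y_{t-1}+\varepsilon_t$, where $f_\varepsilon$ is also unimodal with mean zero and finite variance. The forest may use any number $p$ of lags. Proposition \ref{prop1}(ii) applies, and $n_T$ is of order $\sqrt T$ in probability.
\end{itemize}

\begin{corollary}\label{cor2}
Suppose that (A-4) and (A-5) hold, $s=\lfloor T^\beta\rfloor$ with $0<\beta<1$, and $B$ is nonrandom with $B/\log T\to\infty$.
\begin{itemize}
\item[(i)] In models (a)--(c), $\mathcal E_T\to0$ almost surely for every $\beta$.
\item[(ii)] In model (d), $\mathcal E_T\to0$ in probability if $\beta>1/2$. For standard normal errors, $0\in\X$ and $\{1/4,3/4\}\subset\Theta$, the condition $\beta>1/2$ is also necessary.
\end{itemize}
\end{corollary}

\section{Summary and Future Work}

We obtained an almost sure uniform error bound for the tsQRF estimator without stationarity, mixing or moment assumptions. The rate of recurrence enters the bound only through the observed count $n_T$. The subsample must be large enough to contain points near the test set, and both $T/s$ and the number of trees must grow faster than a logarithmic factor.

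Several questions remain. For $p\ge2$, the exponent $\gamma$ given by our proof is small, and we do not claim that $\gamma$ or $\kappa_T$ is optimal. We do not treat splitting rules that use the held-out covariates in an arbitrary way, which Wager and Athey (2018) allow for independent data. For forecasting a unit root series, it would be useful to let $\X$ grow with the range of the data. Finally, our bound does not cover subsamples proportional to $T$.

\appendix
\section{Proofs}

Throughout, $T$ is large, and $C$ denotes a nonrandom constant that does not depend on $T$, $s$, $B$ or the test point and may change from line to line. We put
\[
n=n_T,\qquad\rho=s/T,\qquad s_*=\lfloor s/2\rfloor,\qquad\lambda=(2p+4)\log T,
\]
and we fix an integer $a\ge2$ with $\X\subset K_{a-1}$. A rectangle is a product $R=\prod_jR_j$ of intervals of any type, possibly unbounded, and $|R_j|$ is the length of $R_j$. A grid interval is a closed interval with endpoints in $T^{-4}\mathbb Z$, and a grid rectangle is a product of grid intervals.

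Lemmas \ref{lem1} and \ref{lem2} contain all that we need about the sample path of the series. The later lemmas are proved conditionally on the data. Define
\[
e_t(y)=\ind{X_t\in K_T}\bigl(\ind{Y_t\le y}-F_t(y)\bigr).
\]

\begin{lemma}\label{lem1}
Under (A-1), almost surely, for all large $T$, all rectangles $R$ and all $|y|\le T$,
\[
\Bigl|\sum_{t\le T:\,X_t\in R}e_t(y)\Bigr|\le C\sqrt{N(R)\log T}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem1}}
For $1\le u<t\le T$, we have $\Pb(|Y_t-Y_u|\le T^{-4})\le2\bar fT^{-4}$. By a union bound and the Borel--Cantelli lemma, for all large $T$, every closed interval of length $T^{-4}$ contains at most $p+1$ of $Y_{1-p},\dots,Y_T$.

Fix a grid rectangle $R\subset K_T$ and a grid point $y\in[-T,T]$, and let $Z$ be the sum in the statement. Since $X_t$ is $\F_{t-1}$-measurable, Hoeffding's lemma gives $\E\exp(\pm\theta Z-\theta^2N(R)/8)\le1$ for $\theta>0$. For $1\le m\le T$ and $v>0$, the choice $\theta=\sqrt{8v/m}$ yields
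\[
\Pb\bigl(|Z|>\sqrt{vm/2},\ N(R)=m\bigr)\le2e^{-v}.
\]
There are polynomially many triples $(R,y,m)$. Taking $v=C\log T$ and using the Borel--Cantelli lemma proves the claim on the grid.

For general $R$, we may assume $R\subset K_T$ and $N(R)\ge1$. Passing to the smallest grid rectangle containing $R$ adds at most $2p(p+1)$ indices. Rounding $y$ to the grid changes the sum by at most $p+1+\bar fT^{-3}$. Both changes are absorbed in $C$. \qed

\bigskip
The next lemma takes the place of two-sided bounds on a stationary density.

\begin{lemma}\label{lem2}
Suppose that (A-1) holds, and fix an integer $b\ge1$. Almost surely, for all large $T$ and all rectangles $R\subset K_b$,
\begin{equation}\label{low}
N(R)\ge\tfrac12c_b^p\,\mathrm{Leb}(R)\,N(K_b)-C\log T .
\end{equation}
Suppose also that (A-3) holds, and fix $\eta>0$. There are a constant $C_b$ and an integer $M\ge b$ such that, almost surely, for all large $T$ with $n\ge\log T$,
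\begin{align}
N(R)&\le C_b\,nV+C\log T,\label{up}\\
N(R\setminus K_M)&\le\eta\,nV+C\log T.\label{tail}
\end{align}
These two bounds hold simultaneously for all sets $R=\{z:z_j\in R_j\text{ for }j\in S\}$, where $S\subset\{1,\dots,p\}$ is nonempty, the $R_j\subset[-b,b]$ are intervals, and $V=\prod_{j\in S}|R_j|$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem2}}
Let $E_u\in\F_{u+p-1}$, $1\le u\le T$, be events, and put $G_u=\Pb(E_u|\F_{u-1})$. With probability at least $1-2pe^{-v}$,
\begin{equation}\label{chern}
\tfrac12\sum_uG_u-pv\le\sum_u\bm1_{E_u}\le2\sum_uG_u+pv .
\end{equation}
Indeed, $\exp(\bm1_{E_u}-2G_u)$ and $\exp(G_u/2-\bm1_{E_u})$ have conditional mean at most one given $\F_{u-1}$, because $e-1\le2$ and $1-e^{-1}\ge1/2$. Multiplying along each residue class of $u$ modulo $p$ and using Markov's inequality gives \eqref{chern}.

It suffices to prove the lemma for grid intervals. Rounding inwards in \eqref{low} and outwards in \eqref{up} and \eqref{tail} changes $\mathrm{Leb}(R)$ and $V$ by $O(T^{-4})$, while $N(K_b)$ and $n$ are at most $T$. There are polynomially many grid choices. We may therefore use \eqref{chern} with $v=C\log T$ for all of them, almost surely for all large $T$. It remains to bound $\sum_uG_u$.

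For \eqref{low}, take $E_u=\{X_{u+p}\in R\}$ for $u\le T-p$. If $X_u\in K_b$, the lag vector stays in $K_b$ as long as the new values lie in $[-b,b]$. Applying (A-1) $p$ times gives $G_u\ge c_b^p\mathrm{Leb}(R)\ind{X_u\in K_b}$, and \eqref{low} follows.

Next take an integer $M'$ as in (A-3) with $\eta=1$. Applying \eqref{low} to $K_1\subset K_{M'}$ gives $N(K_{M'})\le C(n+\log T)$. Hence, for $n\ge\log T$,
\begin{equation}\label{msum}
\sum_{u\le T}m_u(b)\le\bar fN(K_{M'})+n\le C_b'\,n .
\end{equation}
Let $j_*=\max S$ and $E_u=\{X_{u+j_*}\in R\}$ for $u\le T-j_*$. This leaves out at most $p$ indices $t$. The event $E_u$ requires $Y_{u+j_*-j}\in R_j$ for $j\in S$, and the earliest of these variables is $Y_u$. Conditioning backwards in time gives $G_u\le\bar f^{p-1}m_u(b)V$. Together with \eqref{msum}, this proves \eqref{up}.

For \eqref{tail}, let $\eta'>0$. Take $M_0\ge b$ as in (A-3) for $(b,\eta')$. By (A-1), choose integers $M_{r+1}\ge M_r$ such that $\Pb(|Y_t|>M_{r+1}|\F_{t-1})\le\eta'$ on $\{X_t\in K_{M_r}\}$. Put $M=M_p$ and $E_u=\{X_{u+j_*}\in R\setminus K_M\}$.

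Suppose that $E_u$ occurs and $X_u\in K_{M_0}$. Then there is a first $r\in\{0,\dots,j_*-1\}$ with $|Y_{u+r}|>M_{r+1}$. For this $r$, we have $X_{u+r}\in K_{M_r}$ by minimality, and $j_*-r\notin S$ because $M_{r+1}\ge b$. Thus time $u+r$ contributes an additional factor $\eta'$ in the backward conditioning. Summing over $r$ gives
\[
G_u\le\bar f^{p-1}m_u(b)V\bigl(\ind{X_u\notin K_{M_0}}+p\eta'\bigr).
\]
Therefore $\sum_uG_u\le\bar f^{p-1}(1+pC_b')\eta'\,nV$, and \eqref{tail} follows for small $\eta'$. \qed

\bigskip
We now fix the data and compare subsample counts with full-sample counts. Let $s\ge2k+6$. Let $(H,J)$ be a uniformly chosen pair of disjoint index sets with $|J|=s-s_*$, where $|H|$ is prescribed to be $s_*$ or $s_*-1$. We call the pair \emph{typical} if, for every rectangle $R$,
\begin{equation}\label{typ}
H(R),\ J(R)\in\bigl[\rho N(R)/8-\lambda,\ 2\rho N(R)+\lambda\bigr].
\end{equation}
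We call a node $P$ \emph{large} if $\rho N(P)\ge512\lambda/\omega$, and we put $\omega'=\omega/32$.

\begin{lemma}\label{lem3}
The pair $(H,J)$ is typical with probability at least $1-T^{-3}$. Suppose that it is typical, that (A-4) holds, and that the tree is grown with held-out set $H$. Then every large node $P$ is split at its first threshold, and each child $P'$ satisfies $N(P')\ge\omega'N(P)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem3}}
Each count in \eqref{typ} is hypergeometric with mean between $\rho N(R)/4$ and $\rho N(R)$. Its exponential moments are at most those of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). As in \eqref{chern}, each of the four inequalities fails with probability at most $e^{-\lambda}$. Rectangles pick out at most $T^{2p}$ subsets of the data, and $4T^{2p}e^{-\lambda}\le T^{-3}$.

For a large node, $J(P)\ge\rho N(P)/8-\lambda\ge k_0$. Let $P'$ be a child defined by the first threshold. By (A-4),
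\[
2\rho N(P')+\lambda\ge J(P')\ge\omega\rho N(P)/8-\lambda .
\]
Hence $\rho N(P')\ge\omega\rho N(P)/16-\lambda\ge\omega'\rho N(P)\ge16\lambda$. It follows that $H(P')\ge\lambda\ge k$, so the first threshold is feasible. \qed

\begin{lemma}\label{lem4}
Under (A-1) and (A-3)--(A-5), there is $\gamma\in(0,1]$, with $\gamma=1$ if $p=1$, such that almost surely, for all large $T$,
\[
\sup_{x\in\X}\Pb^*\bigl(\mathrm{diam}\,L(x)>Cd_T\bigr)\le Cd_T,\qquad d_T=\Bigl(\frac{\log T}{\rho n}\Bigr)^{\gamma}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem4}}
Put $\nu=\rho n/\lambda$. We may assume that $\nu$ exceeds any fixed constant, since otherwise the claim is trivial for large $C$. Then $s\ge\nu\lambda$ and $n\ge\nu\lambda$, so Lemmas \ref{lem2} and \ref{lem3} apply. Since $T^{-3}\le d_T$, we may also fix a typical pair $(I,J)$. Only $\xi$ remains random.

Fix $x\in\X$ and put $c_*=c_a^p/2\le1$. If a rectangle $P$ contains $x$, then $|P_j\cap[-a,a]|\ge\min\{1,|P_j|\}$. Applying \eqref{low} to $P\cap K_a$ gives
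\begin{equation}\label{lowP}
N(P)\ge c_*\,n\,V(P)-C\log T,\qquad V(P)=\prod_{j=1}^p\min\{1,|P_j|\}.
\end{equation}
By Lemma \ref{lem3}, a leaf is not large, so $V(L(x))\le C/\nu$. This proves the lemma for $p=1$.

Let $p\ge2$, and call a side $P_j$ \emph{short} if $|P_j|<1$. A short side of a rectangle containing $x$ lies in $[-a,a]$. Let $P^0\supset P^1\supset\cdots$ be the nodes containing $x$.

\emph{Step 1: reaching the neighbourhood of $x$.} Nodes with $N(P)\ge c_*n/2$ are large and hence are split. Let $i_0\ge1$ be the first index with $N(P^{i_0})<c_*n/2$. By Lemma \ref{lem3}, $N(P^{i_0})\ge\omega'c_*n/2$. By \eqref{lowP}, $P^{i_0}$ has a short side, and so do all later nodes. Put
\[
D=\Bigl\lfloor\frac{\log\nu}{2\log(1/\omega')}\Bigr\rfloor .
\]
By induction and Lemma \ref{lem3}, the nodes $P^i$ with $i_0\le i\le i_0+D$ exist, are large, and satisfy
\begin{equation}\label{mass}
N(P^i)\ge\rho N(P^i)\ge\tfrac12\omega'c_*\sqrt\nu\,\lambda .
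\end{equation}

\emph{Step 2: each further split shortens a side.} Take $M$ from \eqref{tail} with $b=a$ and $\eta=\omega'c_*/8$. Let $P$ be one of the nodes in \eqref{mass}, and let $S$ be the set of its short directions. Suppose that $P$ is split in direction $j$, and let $P'$ be the child that does not contain $x$.

By \eqref{mass}, any term $C\log T$ is an arbitrarily small fraction of $N(P)$. In particular, \eqref{lowP} gives $N(P)\ge c_*nV(P)/2$, so $\eta nV(P)\le\omega'N(P)/4$. We bound $N(P'\cap K_M)$ by \eqref{up} with $b=M$ and directions $S\cup\{j\}$. We bound $N(P\setminus K_M)$ by \eqref{tail} with directions $S$. This gives
\[
\omega'N(P)\le N(P')\le C_M\,n\,|P'_j\cap[-M,M]|\prod_{l\in S\setminus\{j\}}|P_l|+\tfrac12\omega'N(P).
\]
Using $N(P)\ge c_*nV(P)/2$ once more, we obtain
\[
|P'_j\cap[-M,M]|\ge\frac{\omega'c_*}{4C_M}\min\{1,|P_j|\}\ge\theta\,|P_j\cap[-M,M]|
\]
for a constant $\theta\in(0,1)$. Thus the split multiplies the truncated length $|P_j\cap[-M,M]|$ of the node containing $x$ by at most $1-\theta$.

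\emph{Step 3: averaging over directions.} Reveal the seeds along the path of $x$. Then $i_0$ is a stopping time, and each new seed is independent of the earlier ones. By (A-5) and Step 2, the expectation over $\xi$ satisfies
\[
\E_\xi\sum_{j=1}^p|L_j(x)\cap[-M,M]|\le2Mp(1-\pi\theta)^D\le Cd_T^2,
\qquad\gamma=\min\Bigl\{1,\frac{\log(1-\pi\theta)}{4\log\omega'}\Bigr\}.
\]
If all truncated lengths are at most $d_T<1$, then $\mathrm{diam}\,L(x)\le d_T$. Markov's inequality completes the proof. \qed

\bigskip
We turn to the effect of one held-out point. Fix $x$, $J$, $\xi$ and a set $H$ of $s_*-1$ indices disjoint from $J$. For $z\in\R^p$, grow the tree whose held-out points are $\{X_t\}_{t\in H}$ and one further point at $z$. Let $\varphi_H(z)$ be the weight of this further point at $x$. That is, $\varphi_H(z)$ is $\ind{z\in L(x)}$ divided by the number of held-out points in $L(x)$.

\begin{lemma}\label{lem5}
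Suppose that (A-4) holds and $(H,J)$ is typical. Then
\[
\varphi_H=\sum_{i=1}^mb_i\bm1_{S_i},
\]
where the $S_i$ are disjoint rectangles, $0\le b_i\le1$ and $m\le C\kappa_T$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem5}}
Let $P^0\supset\cdots\supset P^\ell$ be the path of $x$ in the tree grown with $H$ alone. At $P^i$, call a threshold \emph{skipped} if it precedes the threshold that is used. At the leaf $P^\ell$, all thresholds are skipped.

Adding a point $z\in P^i$ does not change the list at $P^i$, and the used threshold stays feasible. A skipped threshold becomes feasible exactly when one child has $k-1$ points of $H$, the other has at least $k$, and $z$ lies in the former. We call a child with these counts \emph{deficient}, and we say that $z$ is \emph{captured} if it lies in a deficient child of a skipped threshold. In that case, the first such threshold is used. The child containing $z$ has exactly $k$ held-out points and is therefore a leaf. Thus a point that reaches $P^i$ and is captured there has weight $1/k$ if this child contains $x$, and weight $0$ otherwise.

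Let $j$ be the direction at $P^i$. A deficient child is either a left child $\{z_j\le\zeta\}$ or a right child $\{z_j>\zeta'\}$. In this situation $\zeta<\zeta'$, because at least $k$ points of $H$ in $P^i$ lie above $\zeta$ and only $k-1$ lie above $\zeta'$. Hence left and right deficient children are disjoint, and we can treat the two types separately.

Consider the thresholds with a deficient left child, in list order. If none is at least $x_j$, no point is captured on the left together with $x$. Otherwise, let $\zeta^\circ$ be the first one with $\zeta^\circ\ge x_j$. Let $\zeta^-$ be the largest one preceding $\zeta^\circ$, or $-\infty$ if there is none, and let $\zeta^+$ be the largest of all. There are three cases.
\begin{itemize}
\item If $z_j\le\zeta^-$, then $z$ is captured at a threshold below $x_j$.
\item If $\zeta^-<z_j\le\zeta^\circ$, then $z$ is captured at $\zeta^\circ\ge x_j$.
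\item If $\zeta^\circ<z_j\le\zeta^+$, then $z$ is captured at a threshold that is at least $z_j>x_j$.
\end{itemize}
So the points captured on the left together with $x$ form the slab $\{z\in P^i:\zeta^-<z_j\le\zeta^+\}$. The right side is symmetric. The uncaptured points of $P^i$ also form a slab, which we denote by $U^i$.

Put $Q^0=\R^p$ and $Q^{i+1}=Q^i\cap U^i\cap P^{i+1}$ for $i<\ell$. The rectangle $Q^i$ consists of the points that reach $P^i$ without being captured earlier. An uncaptured point that falls in the other child has weight $0$. Therefore $\varphi_H$ equals $1/k$ on at most one left and one right rectangle in each $Q^i$, equals $1/(H(P^\ell)+1)$ on $Q^\ell\cap U^\ell$, and vanishes elsewhere. Hence $m\le1+2m'$, where $m'$ is the number of nodes on the path that have a skipped threshold.

By Lemma \ref{lem3}, these nodes are not large. The first node $P$ on the path that is not large has $H(P)\le C\lambda$ and $1\le J(P)\le C\lambda$, by \eqref{typ} and (A-4). Every later split removes at least one point of $H$, so $m'\le C\log T$. If all listed thresholds are regular, every split keeps the $J$-count positive and multiplies it by at most $1-\omega$, so $m'\le C\log\log T$. If all lists have at most one entry, only the leaf can have a skipped threshold, so $m'\le1$.

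Finally, let $p=1$, so that the $Q^i$ are nested intervals. After the first nonempty left rectangle has been removed, the remaining interval lies to the right of $x$. From then on, captures on the right and discarded children remove only right end segments. Every capture on the left removes a left end segment, and it does so together with $x$. The left rectangles are thus adjacent, and their union is an interval. The same holds on the right, so we can take $m\le3$. \qed

\begin{lemma}\label{lem6}
Under (A-1) and (A-4), almost surely, for all large $T$ with $s\ge2k+6$ and $\rho\kappa_T\log T\le1/8$,
\begin{align}
\sup_{x\in\R^p,\ |y|\le T}\Bigl|\sum_{t=1}^T\alpha_t^\infty(x)e_t(y)\Bigr|&\le C\sqrt{\rho\kappa_T\log T},\label{stoch}\\
\sup_{x\in\R^p,\ y\in\R}|\hat F_T^B(y|x)-\hat F_T^\infty(y|x)|&\le C\sqrt{(\log T)/B}.\label{mc}
\end{align}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem6}}
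For $t\in I$, we have $\alpha_{A,\xi,t}(x)=\varphi_{I\setminus\{t\}}(X_t)$. Choose $t$ uniformly from $I$ and put $H=I\setminus\{t\}$. Then $(H,J)$ is a uniform pair, and given $(H,J)$, the index $t$ is uniform on the remaining $T-s+1$ indices. Hence, for any numbers $h_t$ determined by the series,
\begin{equation}\label{insert}
\sum_{t=1}^T\alpha_t^\infty(x)h_t=\rho'\,\E^*\sum_{t\notin H\cup J}\varphi_H(X_t)h_t,\qquad\rho'=\frac{s_*}{T-s+1}\le\rho .
\end{equation}
Put $W_0=\sum_{t\notin H\cup J}\varphi_H(X_t)$ and $W=\sum_{t\le T}\varphi_H(X_t)$. Taking $h_t=1$ shows that $\rho'\E^*W_0=1$.

Suppose that $(H,J)$ is typical. By Lemma \ref{lem5}, $W=\sum_ib_iN(S_i)$, and by \eqref{typ},
\begin{equation}\label{inbag}
W-W_0=\sum_{i=1}^mb_i\{H(S_i)+J(S_i)\}\le4\rho W+2m\lambda .
\end{equation}
Since $\rho\le1/8$, this gives $W\le2W_0+4m\lambda$. Consequently,
\begin{equation}\label{EW}
\rho'\,\E^*[W\bm1_{\mathrm{typical}}]\le2+C\rho\kappa_T\lambda\le C .
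\end{equation}
Lemma \ref{lem1} holds for all rectangles at once, so it applies to the $S_i$ however they depend on the data. Together with \eqref{inbag} and the Cauchy--Schwarz inequality, it yields
\begin{align*}
\Bigl|\sum_{t\notin H\cup J}\varphi_H(X_t)e_t(y)\Bigr|
&\le C\sum_{i=1}^mb_i\sqrt{N(S_i)\log T}+(W-W_0)\\
&\le C\sqrt{mW\log T}+4\rho W+2m\lambda .
\end{align*}
For a pair that is not typical, the left side is at most $T$. We substitute these bounds into \eqref{insert}, and use $m\le C\kappa_T$, Jensen's inequality and \eqref{EW}. The result is
\[
\Bigl|\sum_t\alpha_t^\infty(x)e_t(y)\Bigr|\le C\sqrt{\rho\kappa_T\log T}+C\rho\kappa_T\log T+T^{-2},
\]
which proves \eqref{stoch}.

For \eqref{mc}, note that the output of any tree depends on $x$ only through the positions of its coordinates relative to $\mathcal Z$, and on $y$ only through $\{t:Y_t\le y\}$. Given the data, the supremum is therefore a maximum over at most $(T^3+1)^p(T+1)$ fixed pairs $(x,y)$. For each pair, $\hat F_T^B(y|x)$ is an average of $B$ independent variables in $[0,1]$, and its mean is $\hat F_T^\infty(y|x)$. By Hoeffding's inequality, \eqref{mc} fails with probability at most $T^{-2}$ for large $C$. The Borel--Cantelli lemma completes the proof. \qed

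\paragraph{Proof of Theorem \ref{thm1}}
For small $c$, the condition $r_T\le c$ implies $s\ge\log T$ and the hypotheses of Lemma \ref{lem6}. Let $\delta=Cd_T$, with $C$ from Lemma \ref{lem4}, and let $\epsilon=C'r_T$, with $C'$ chosen below. After decreasing $c$, we have $\delta\le1$, $w(\delta)\le1$ and $\epsilon\le1$. Fix $b\ge\max\{a,\ \sup_{\Theta\times\X}|q_0|+2\}$.

Take $\tau\in\Theta$ and $x\in\X$, and put $y_\pm=q_0(\tau,x)\pm(w(\delta)+\epsilon)$. Let $\mathcal N=\{t\le T:\|X_t-x\|\le\delta\}$. For $t\in\mathcal N$, we have $X_t\in K_b$ and $|q_0(\tau,X_t)-q_0(\tau,x)|\le w(\delta)$. By (A-1) and (A-2),
\[
F_t(y_+)\ge\tau+c_b\epsilon,\qquad F_t(y_-)\le\tau-c_b\epsilon\qquad(t\in\mathcal N).
\]
By Lemma \ref{lem4},
\[
\sum_{t\notin\mathcal N}\alpha_t^\infty(x)\le\Pb^*(\mathrm{diam}\,L(x)>\delta)\le Cd_T .
\]
Combining this with Lemma \ref{lem6} gives
\[
\Bigl|\hat F_T^B(y_\pm|x)-\sum_{t\in\mathcal N}\alpha_t^\infty(x)F_t(y_\pm)\Bigr|\le Cr_T .
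\]
It follows that
\[
\hat F_T^B(y_+|x)\ge\tau+c_b\epsilon-Cr_T,\qquad\hat F_T^B(y_-|x)\le\tau-c_b\epsilon+Cr_T,
\]
where $C$ does not depend on $C'$. For $C'>C/c_b$, we conclude that $y_-\le\hat q_T^B(\tau,x)\le y_+$. Neither the constants nor the exceptional event depend on $(\tau,x)$, so the bound follows.

The bound holds from an almost surely finite time onwards, and $w(\delta)\to0$ as $\delta\downarrow0$. This gives both convergence statements. \qed

\paragraph{Proof of Corollary \ref{cor1}}
In (i), $\rho\sim n^{-1/2}$ and $\kappa_T\le\log T$. Hence
\[
r_T\le C\bigl\{(n^{-1/2}\log T)^\gamma+n^{-1/4}\log T+(\log T)^{-1/2}\bigr\}\to0 .
\]
In (ii), $\gamma=\kappa_T=1$ and $\rho\sim(\log T)^{1/3}n^{-2/3}$, so each term of $r_T$ is $O((\log T)^{2/3}n^{-1/3})$. Theorem \ref{thm1} gives both claims. \qed

\paragraph{Proof of Theorem \ref{thm2}}
(i) Put $d=\min\{T/s,B\}$. If $B$ is finite, we condition on the $B$ subsamples, which are independent of the series. Let $U$ be the union of the held-out index sets if $B\le T/s$, and let $U=\{1,\dots,T\}$ otherwise. In both cases $|U|\le sd$.

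Let $h=\ell/s$ for a constant $\ell$ chosen below. Consider the disjoint intervals
\[
D_i=(x_i-h,x_i+h]\subset[0,1],\qquad x_i=(2i-1)h,\qquad1\le i\le m=\lfloor1/(2h)\rfloor .
\]
Call a tree \emph{narrow at $i$} if each half of $D_i$ contains at least $2k$ of its held-out points. The leaf $L(x_i)$ cannot then contain a whole half, so $L(x_i)\subset D_i$. The normal density lies between $1/5$ and $1/2$ on $[0,1]$. The count in each half is therefore binomial with mean at least $\ell/15$. We choose $\ell=\ell(k,\tau)$ so that a given tree fails to be narrow at $i$ with probability at most $\tau/8$.

Let $U_i=\{t\in U:Y_{t-1}\in D_i\}$, and let $G_i$ be the event that the following three conditions hold:
\begin{itemize}
\item the proportion of trees that are not narrow at $i$ is less than $\tau$ (for $B=\infty$, the proportion is the $\Pb^*$-probability);
\item $|U_i|\le8\ell d$;
\item $Y_t\notin D_i$ for all $t\in U_i$.
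\end{itemize}
By Markov's inequality, each of the first two fails with probability at most $1/8$. The third fails with probability at most $|U|h^2\le\ell^2d/s\to0$. Hence $\Pb(G_i)\ge1/2$ for large $T$.

Put $y_0=\max\{1,\Phi^{-1}(\tau)+1\}$, $\theta=1-\Phi(y_0)$ and
\[
E_i=G_i\cap\{Y_t>y_0\text{ for all }t\in U_i\}.
\]
Both $G_i$ and $U_i$ are determined by which $Y_u$ fall in each half of $D_i$. Given this information, on $G_i$, the variables $Y_t$, $t\in U_i$, are independent normal variables conditioned to avoid $D_i$. Therefore $\Pb(E_i)\ge\theta^{8\ell d}/2$. On $E_i$, the narrow trees contribute nothing to $\hat F_T^B(y_0|x_i)$. Thus $\hat F_T^B(y_0|x_i)<\tau$, which implies $\mathcal E_T\ge1$.

It remains to show that $Z=\sum_i\bm1_{E_i}$ is positive with probability tending to one. For $c=1/(32\ell\log(1/\theta))$, we have $\E Z\ge ms^{-1/4}/2\ge s^{3/4}/C$. The variable $Z$ is a function of at most $2|U|$ independent variables $Y_u$. Changing $Y_u$ can affect $E_i$ only if $D_i$ contains the old value of $Y_u$, its new value, or $Y_{u-1}$. So $Z$ changes by at most $3$, and the Efron--Stein inequality gives $\mathrm{Var}\,Z\le9sd$. By Chebyshev's inequality, $\Pb(Z=0)\le Cd/\sqrt s\to0$.

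\medskip
(ii) Here (A-1) holds, and $F_t(y)=\Phi(y-Y_{t-1})$. By the law of large numbers, $X_1,\dots,X_T\in K_T$ for all large $T$. Put $v=\Phi^{-1}(3/4)$ and
\[
\Delta_\epsilon(z)=\Phi(v+\epsilon-z)-\Phi(-v-\epsilon-z).
\]
This function is even and strictly decreasing in $|z|$, and $\Delta_0(0)=1/2$. By Lemma \ref{lem6}, almost surely,
\begin{equation}\label{iqr}
\hat F_T^B(v+\epsilon|0)-\hat F_T^B(-v-\epsilon|0)=\sum_t\alpha_t^\infty(0)\Delta_\epsilon(Y_{t-1})+o(1).
\end{equation}

Let $N_1=\#\{t\le T:|Y_{t-1}|\le1\}$. Since $\Pb(|Y_t|\le1)\le t^{-1/2}$, we have $\E N_1\le3\sqrt T$. Thus $N_1\le6\sqrt T$ with probability at least $1/2$. On this event, the set $I$ avoids all these $N_1$ indices with $\Pb^*$-probability at least $(1-2N_1/T)^s$. Because $s=O(\sqrt T)$, this is at least a constant $\theta>0$. The indices with $|Y_{t-1}|>1$ then carry total weight at least $\theta$, so the sum in \eqref{iqr} is at most $(1-\theta)\Delta_\epsilon(0)+\theta\Delta_\epsilon(1)$.

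We fix $\epsilon>0$ so small that this number is less than $1/2$. On the other hand, $\mathcal E_T<\epsilon$ would imply $\hat F_T^B(v+\epsilon|0)\ge3/4$ and $\hat F_T^B(-v-\epsilon|0)<1/4$, so the left side of \eqref{iqr} would exceed $1/2$. Hence $\liminf_T\Pb(\mathcal E_T\ge\epsilon)\ge1/2$. \qed

\paragraph{Proof of Proposition \ref{prop1}}
(i) Each $Y_u$ appears in at most $p$ lag vectors. So for every $\eta>0$, there is an integer $M$ such that almost surely $N(\R^p\setminus K_M)\le\eta T$ for all large $T$. Taking $\eta=1/2$ and applying \eqref{low} with $R=K_1$ gives $n\ge c'T$ eventually, for a nonrandom $c'>0$. For general $\eta$, the sum in (A-3) is then at most $\bar f\eta T\le(\bar f\eta/c')\,n$, and $\eta$ is arbitrary.

(ii) We use the ratio limit theorem (Meyn and Tweedie, 2009, Theorem 17.3.2). It states that, for a Harris recurrent chain with any initial law and $h_1,h_2\in L^1(\mu)$ with $\mu(h_2)\ne0$,
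\[
\frac{\sum_{t\le T}h_1(X_t)}{\sum_{t\le T}h_2(X_t)}\to\frac{\mu(h_1)}{\mu(h_2)}\quad\text{almost surely.}
\]
Put $\bar m_b(x)=\operatorname{ess\,sup}_{|y|\le b}f(y|x)$. Since $\bar m_1\ge c_1$ on $K_1$, we have $\mu(K_1)<\infty$. Invariance and (A-1) give $\mu(K_1)\ge(2c_b)^p\mu(K_b)$ for all $b\ge1$, so $\mu(K_1)>0$. The sum in (A-3), divided by $n_T$, therefore converges to $\mu(\bar m_b\bm1_{\R^p\setminus K_M})/\mu(K_1)$. By dominated convergence, this limit is less than $\eta$ for large $M$. \qed

\paragraph{Proof of Corollary \ref{cor2}}
In (i), $\liminf_Tn_T/T>0$ by Proposition \ref{prop1}(i). Hence $r_T\to0$ almost surely, and Theorem \ref{thm1} applies.

In (ii), the walk visits $[-1,1]$ infinitely often from every starting point (Chung and Fuchs, 1951). After each visit, the next $p$ values form a lag vector in a given Borel set $E\subset K_1$ with conditional probability at least a constant times $\mathrm{Leb}(E)$. So $\{X_t\}$ is Harris recurrent. Its invariant measure is
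\[
\mu(dx)=\prod_{j=1}^{p-1}f_\varepsilon(x_j-x_{j+1})\,dx,
\]
whose first marginal is Lebesgue measure. By unimodality,
\[
\int\sup_{|y|\le b}f_\varepsilon(y-x_1)\,dx_1\le2b\bar f+1 ,
\]
so Proposition \ref{prop1}(ii) gives (A-3).

By the occupation time theorem of Darling and Kac (1957), $T^{-1/2}\#\{t\le T:|Y_t|\le1\}$ converges in distribution to a positive multiple of the absolute value of a standard normal variable. By the ratio limit theorem, the same is true of $n_T/\sqrt T$. Thus $\sqrt T/n_T$ is bounded in probability, and $r_T\to0$ in probability when $\beta>1/2$. Sufficiency follows from Theorem \ref{thm1}, and necessity from Theorem \ref{thm2}(ii). \qed

\end{document}
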